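# Efficient Estimation and Exact Confidence Intervals for Frequency Bands of Nonstationary Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency band analysis estimates the frequencies at which the time-varying spectrum of a signal changes. Existing methods for nonstationary series attach no measure of uncertainty to these partition points. We find the limit experiment for a partition point of a multivariate locally stationary series of length $T$. It is a shift experiment whose score is a difference of two tapered periodograms, and it is not locally asymptotically normal. An estimator that knows neither the number of bands nor the spectral matrix attains the local asymptotic minimax risk, with the exact constant. It comes with confidence intervals of length $O_P(1/T)$ and asymptotically exact coverage. For $n$ subjects who share their bands but not their spectra, the method remains efficient and has error of order $1/(T\sqrt n)$, below the spacing of the Fourier frequencies. These results assume a known rule for factoring the spectral matrix, such as the Hermitian square root. We show that some restriction on the factorization is unavoidable, and we give exact confidence sets for amplitude-modulated bands without such a rule. For separable spectra, the optimal taper and the Fisher information are found in closed form.

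## 1 Introduction

Biomedical signals are routinely summarized by their power in a few frequency bands, and the appropriate bands differ between people (Doppelmayr et al., 1998). In an electroencephalography (EEG) study, Sundararajan and Bruce (2023) estimate the Alpha band to be 6–11.7 Hz for one participant and 7.3–12.8 Hz for another. Interpreting such a difference requires a confidence interval. One would also like to know how accurately a band can be located at all, and how much is gained by combining participants. The estimation of bands from several subjects is the first problem that their paper leaves open.

Data-driven bands for nonstationary series were introduced by Bruce et al. (2020). They were extended to functional data by Bagchi and Bruce (2021) and to multivariate data by Sundararajan and Bruce (2023). The theory in these works concerns tests and consistency. To our knowledge, no limit distribution, efficiency bound or confidence interval is available for the estimated points. Inference is better developed for changes in time (Casini and Perron, 2021; Ng et al., 2026; Cai and Zhou, 2026). The white noise approximation of Butucea et al. (2024) concerns smooth spectra.

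The closest earlier work is Taniguchi (2008), on stationary Gaussian series with parametric, piecewise continuous spectra. He shows that local asymptotic normality fails and that a Bayes estimator is efficient. The stationary case of our Theorem 2.2 overlaps with that work. The use of Bayes estimators in shift problems goes back to Pitman (1939) and Ibragimov and Has'minskii (1981).

This paper treats multivariate nonstationary series whose spectral matrix is unknown, nonparametric, and allowed to change abruptly in time. First, we identify the limit experiment and the exact minimax risk. Second, we attain that risk adaptively and obtain exact confidence intervals, also for non-Gaussian innovations. Third, we solve the multi-subject problem efficiently. Finally, we treat a difficulty created by nonstationarity: at the scale $1/T$, a time-varying phase can imitate a shift of the band.

Section 2 gives the methods and main results. Section 3 solves the separable case explicitly, and Section 4 concludes. Proofs are in the Appendix.

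## 2 Methodology

### 2.1 Model

We observe a $p$-variate locally stationary series (Dahlhaus, 1997),

$$X_{t,T}=\sum_{j\in\mathbb Z}\Phi(t/T,j)\,\varepsilon_{t-j},\qquad \Phi(u,j)=\int_{-1/2}^{1/2}A(u,\omega)e^{2\pi i\omega j}d\omega,\qquad t=1,\dots,T.\tag{1}$$

Here $A$ is $p\times q$ and $A(u,-\omega)=\overline{A(u,\omega)}$. The coordinates of the innovations are independent, with mean zero, variance one and sub-Gaussian norm at most $L$. The time-varying spectral matrix is $f=AA^*$. The constants $p,q,L$ and $c_0>0$ are fixed throughout.

**Assumption 1 (Banded transfer function).** There are points $0=\omega_0<\omega_1<\dots<\omega_{K+1}=1/2$, at least $c_0$ apart, with $A=A_k$ for $\omega\in(\omega_{k-1},\omega_k)$. Each $A_k$ is defined on $[0,1]\times[0,1/2]$, bounded by $L$ and $L$-Lipschitz in $\omega$. The map $u\mapsto A_k(u,\cdot)$ has total variation at most $L$ in the supremum norm.

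Bounded variation in time, as in Dahlhaus and Polonik (2009), permits designs that switch between conditions. At a partition point $\omega_k$, $1\le k\le K$, we suppress the index and write

$$B_-=A_k(\cdot,\omega_k),\qquad B_+=A_{k+1}(\cdot,\omega_k),\qquad B=(B_-,B_+),\qquad f_\pm=B_\pm B_\pm^*.$$

**Assumption 2 (Visible jumps).** At each partition point, $\int_0^1\|f_-(u)-f_+(u)\|_F^2\,du\ge c_0$.

A basic example is

$$X_{t,T}=X^{(0)}_t+\sum_{k=1}^{K+1}\sigma_k(t/T)Z^{(k)}_t.\tag{2}$$

Here $X^{(0)}$ is stationary with a Lipschitz transfer function, the $\sigma_k$ are real matrices, and $Z^{(k)}$ is an independent white noise filtered to band $k$. The demeaned spectrum $f(u,\omega)-\int_0^1 f(v,\omega)dv$ is then constant in $\omega$ on each band, which is the structure studied by Sundararajan and Bruce (2023). Their summability condition on $\Phi$ makes $f$ continuous in $\omega$ and so excludes a jump. We therefore place conditions on $A$, and we use none of their theorems.

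### 2.2 The limit experiment

Let $\mathcal H=L^2([0,1];\mathbb C^p)$, with inner product conjugate-linear in the first argument. Put $e_\xi(u)=e^{2\pi i\xi u}$ and $\mathcal F\psi(\xi)=\int_0^1\psi\, e_{-\xi}\,du$. Let $U_\xi$ denote multiplication by $e_\xi$. For $h\in\mathbb R$, define the operator $\Gamma_h$ by

$$\langle\psi,\Gamma_h\psi\rangle=\int_{-\infty}^h|\mathcal F(B_-^*\psi)|^2d\xi+\int_h^\infty|\mathcal F(B_+^*\psi)|^2d\xi.\tag{3}$$

Let $D$ be the finite-rank operator with kernel $D(u,v)=B_-(u)B_-(v)^*-B_+(u)B_+(v)^*$. It follows from (3) that

$$\Gamma_h=U_h\Gamma_0U_h^*,\qquad \partial_h\Gamma_h=U_hDU_h^*.\tag{4}$$

**Assumption 3 (Nondegeneracy).** At each partition point, $\Gamma_0\ge c_0$.

Applying this to $U_\xi\psi$ and letting $\xi\to\pm\infty$ gives $f_\pm\ge c_0$ almost everywhere. Our lower bounds need the analogous condition on the covariance matrix $\Sigma_T$ of the data:

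$$\liminf_{T\to\infty}\lambda_{\min}(\Sigma_T)>0.\tag{5}$$

Both conditions hold if the series contains independent additive white noise. They also hold in the following general case.

**Proposition 2.1.** *Suppose that Assumption 1 holds, that the $A_k$ are continuous in $u$, and that $f\ge\mu>0$. Then (5) holds. Moreover, under Assumption 1, (5) implies Assumption 3 for some $c_0>0$.*

The *limit experiment* consists of observing a centered circular complex Gaussian noise $Y$ on $[0,1]$ with covariance operator $\Gamma_h$, where $h$ is unknown. With $G_\pm(\eta)=\int_0^1B_\pm e_\eta\,du$, the covariance $\mathbb E\,\mathcal FY(x)\mathcal FY(y)^*$ equals

$$\gamma_h(x,y)=\int_{-\infty}^hG_-(\xi-x)G_-(\xi-y)^*d\xi+\int_h^\infty G_+(\xi-x)G_+(\xi-y)^*d\xi.\tag{6}$$

Define tapers $W_\pm=\Gamma_0^{-1}B_\pm$, column by column. As shown in the Appendix, the log likelihood ratio of $h$ against $0$ is

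$$\ell(h)=\int_0^h\Big\{|\mathcal F(W_-^*Y)(\xi)|^2-|\mathcal F(W_+^*Y)(\xi)|^2-\operatorname{tr}(\Gamma_0^{-1}D)\Big\}d\xi.\tag{7}$$

The Fisher information is $\mathcal I(B)=\operatorname{tr}\{(\Gamma_0^{-1}D)^2\}$. The Pitman estimator and its risk are

$$\hat h=\frac{\int h\,e^{\ell(h)}dh}{\int e^{\ell(h)}dh},\qquad \mathcal R(B)=\mathbb E_0\hat h^2 .$$

**Theorem 2.2.** *Let the innovations be Gaussian, and suppose that Assumptions 1–2 and (5) hold. Let $P_{T,h}$, $h\in\mathbb R^K$, be the law of the data when each $\omega_k$ is replaced by $\omega_k+h_k/T$ and the functions $A_k$ are unchanged.*

*(a) Under $P_{T,0}$, the finite-dimensional distributions of $\log(dP_{T,h}/dP_{T,0})$ converge to those of $\sum_k\ell_k(h_k)$. The $\ell_k$ are independent processes of the form (7), each with true shift $0$.*

*(b) For each $k$, with the infimum taken over all estimators,*

$$\lim_{H\to\infty}\liminf_{T\to\infty}\ \inf_{\tilde\omega}\ \sup_{|h|\le H}\ \mathbb E_{T,h}\{T(\tilde\omega-\omega_k)-h_k\}^2\ \ge\ \mathcal R(B).$$

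The process $\ell$ is smooth, and its derivative at $0$ is a finite linear combination of centered exponential variables. So the experiment has finite Fisher information without being locally asymptotically normal. By contrast, the Whittle likelihood of a step spectrum is constant between consecutive Fourier frequencies.

### 2.3 Estimating the number and locations of partition points

The operator $\Gamma_0$ depends on the factors $B_\pm$, and not only on $f_\pm$. For now we assume that the factorization follows a known rule.

**Assumption 4 (Known factorization rule).** There is a known measurable map $\Psi$ such that $\|\Psi(F)-A_k(u,\omega)\|\le L\|F-A_kA_k^*(u,\omega)\|$ for all Hermitian $F$ and all $k,u,\omega$.

The main example is $A_k=f_k^{1/2}$, where $f_k$ is an unknown spectral matrix with eigenvalues bounded away from zero. Then $\Psi(F)$ is the square root of the positive part of $F$.

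For real $x$ and integers $j,r,b$, put

$$d(x)=T^{-1/2}\sum_{t=1}^TX_{t,T}e^{-2\pi ixt/T},\qquad \hat c_r^\pm(j;b)=\frac1b\sum_{l=b+1}^{2b}d(j\pm l+r)\,d(j\pm l)^*.$$

Such products estimate the Fourier coefficients of $f$ in time (Dwivedi and Subba Rao, 2011). Let $m=\lceil\log T\rceil$ and $b=m^3$. The procedure is as follows.

**Step 1.** Flag each $j\in b\mathbb Z\cap[3b,T/2-3b]$ for which $\max_{|r|\le m}\|\hat c_r^-(j;b)-\hat c_r^+(j;b)\|>m^{-1/4}$. Group consecutive flagged points that are at most $6b$ apart. Let $\hat K$ be the number of groups, let $j_k$ be the first point of group $k$, and put $J_k=[j_k-4b,j_k+4b]$.

**Step 2.** Let $\hat f_\pm$ be the Hermitian part of $\sum_{|r|\le T^{1/4}}\hat c_r^\pm(j_k;\lfloor\sqrt T\rfloor)\,e_r$. Put $\hat B_\pm=\Psi(\hat f_\pm)$.

**Step 3.** Stack the $d(x)$, $x\in J_k\cap\mathbb Z$, into a vector $\mathbf d$. Let $\hat{\boldsymbol\Gamma}_\theta$ be the matrix with blocks $\gamma_\theta(x,y)$, $x,y\in J_k\cap\mathbb Z$, computed from $\hat B_\pm$. For $\theta\in J_k$, put

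$$\hat\ell(\theta)=-\mathbf d^*\hat{\boldsymbol\Gamma}_\theta^{-1}\mathbf d-\log\det\hat{\boldsymbol\Gamma}_\theta .$$

**Step 4.** Normalize $e^{\hat\ell}$ to a probability density on $J_k$. Let $T\hat\omega_k$ be its mean, and let $T\mathcal C_k$ be the interval between its $\alpha/2$ and $1-\alpha/2$ quantiles.

If a step is undefined, set $\hat\omega_k=0$ and $\mathcal C_k=[0,1/2]$.

**Theorem 2.3.** *Uniformly over all models that satisfy Assumptions 1–4, Gaussian or not, $P(\hat K=K)\to1$ and, for every $k$,*

$$T^2\,\mathbb E(\hat\omega_k-\omega_k)^2-\mathcal R(B)\to0,\qquad P(\omega_k\in\mathcal C_k)\to1-\alpha,\qquad |\mathcal C_k|=O_P(1/T).$$

*For a fixed model, the errors $T(\hat\omega_k-\omega_k)$ converge jointly in distribution to independent Pitman estimators $\hat h_k$. Under the additional conditions of Theorem 2.2, $\hat\omega_k$ attains the bound in part (b) of that theorem.*

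Thus $\mathcal R(B)/T^2$ is the exact local minimax risk, and ignorance of the spectral matrix costs nothing asymptotically. The interval needs neither resampling nor tabulated quantiles.

### 2.4 Bands shared by several subjects

Consider $n$ independent series of length $T$ with the same partition points. Subject $i$ has its own transfer function, with one-sided limits $B_i$ at $\omega_k$. Carry out Step 1 on the first subject and Steps 2–3 on every subject. In Step 4, use the sum of the $n$ functions $\hat\ell$.

**Theorem 2.4.** *Suppose that every subject satisfies Assumptions 1–4, that $n\to\infty$, and that $n\le T^{1/11}$. Put $\mathcal I_n=\sum_{i=1}^n\mathcal I(B_i)$. Then $\mathcal I_n\asymp n$ and*

$$T\sqrt{\mathcal I_n}\,(\hat\omega_k-\omega_k)\xrightarrow{d}N(0,1),\qquad T^2\mathcal I_n\,\mathbb E(\hat\omega_k-\omega_k)^2\to1,\qquad P(\omega_k\in\mathcal C_k)\to1-\alpha.$$

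*If the subjects are Gaussian and each has $\Sigma_T\ge c_0$, then*

$$\lim_{H\to\infty}\liminf_{T\to\infty}\ \inf_{\tilde\omega}\ \sup_{|h|\le H/\sqrt n}\ \mathcal I_n\,\mathbb E_{T,h}\{T(\tilde\omega-\omega_k)-h_k\}^2\ge1 .$$

The optimal error is therefore of smaller order than $1/T$. No estimator confined to the Fourier frequencies can achieve it uniformly.

### 2.5 Inference when the factorization is unknown

Evolutionary representations are not unique (Priestley, 1965). The next result shows that this matters at precisely the scale of interest.

**Proposition 2.5.** *Let $\sigma\neq0$ be a smooth real $p\times p$ matrix function, and let $0<\omega_1<\omega_2<1/2$. For $\omega>0$ put*

$$A^\nu(u,\omega)=\big[\,I_p,\ \ e^{-2\pi i\nu u}\sigma(u)\,1\{\omega_1+\nu/T<\omega<\omega_2+\nu/T\}\,\big].$$

*With Gaussian innovations, the law of the data does not depend on $\nu$. Consequently, suppose that $c_0$ is small and that $L$ and $T$ are large. Any confidence set with coverage $1-\alpha$ under Assumptions 1–3 alone has diameter at least $cL/T$ with probability at least $1-2\alpha$ at $A^0$, where $c>0$ depends only on $\sigma$. This holds for any number of subjects.*

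The phase must therefore be restricted, but it need not be known.

**Assumption 5 (No phase drift).** At each partition point, the kernel $D(u,v)$ is real.

This holds in (2) for every choice of $X^{(0)}$ and the $\sigma_k$. We borrow an idea from sideband demodulation and fold the spectrum about a candidate frequency. Folding about a true partition point cancels the jump and leaves white noise with variance $\bar f(u)=\operatorname{Re}\{f_-(u)+f_+(u)\}/2$.

Let $N=8b$, and let $\Pi_N$ be the projection onto trigonometric polynomials of degree at most $2N$. Let $\mathcal W$ multiply the $j$th Fourier coefficient by $w_j=(1+|j|)^{-3/4}1\{|j|\le N\}$. Compute $J_k$ and $\hat f_\pm$ as in Steps 1–2, which does not involve $\Psi$. Then proceed as follows.

**Step 3′.** For $\theta\in J_k$, compute

$$z_\theta=\sqrt2\operatorname{Re}\sum_{|j|\le2N}d(\theta+j)e_j,\qquad S(\theta)=\langle\mathcal Wz_\theta,\hat\Delta z_\theta\rangle,\qquad\hat\Delta=\operatorname{Re}(\hat f_--\hat f_+).$$

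**Step 4′.** Let $\hat H$ be the conditional distribution function of $\langle\mathcal Wz,\hat\Delta z\rangle$, where $z$ is a centered real Gaussian polynomial with covariance $\Pi_N\operatorname{Re}(\hat f_-+\hat f_+)\Pi_N/2$. Put

$$\mathcal C_k'=\{\theta/T:\ \theta\in J_k,\ \alpha/2\le\hat H(S(\theta))\le1-\alpha/2\}.$$

**Theorem 2.6.** *Uniformly over all models that satisfy Assumptions 1–3 and 5,*

$$P(\omega_k\in\mathcal C_k')\to1-\alpha,\qquad \sup_{\omega\in\mathcal C_k'}|\omega-\omega_k|=O_P(1/T).$$

Step 4′ resamples heteroscedastic white noise, as does the bootstrap of Sundararajan and Bruce (2023). After folding, that model is exact in the limit experiment.

## 3 An explicit solution

Suppose that $B_\pm(u)=\sigma(u)C_\pm$, where $\sigma$ has a bounded inverse and the $C_\pm$ are constant matrices of rank $p$. Choose an invertible $M$ with

$$MC_+C_+^*M^*=I_p,\qquad MC_-C_-^*M^*=\operatorname{diag}(\rho_1,\dots,\rho_p).$$

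The $\rho_a$ are the power ratios across the partition point. Let $Y_a$ be the coordinates of $M\sigma^{-1}Y$.

**Theorem 3.1.** *In this case $\mathcal I(B)=\sum_{a=1}^p(\log\rho_a)^2$, and*

$$\ell'(h)=\sum_{a=1}^p\left\{\Big(1-\frac1{\rho_a}\Big)\left|\int_0^1\Big(\frac u{1-u}\Big)^{-i\log\rho_a/(2\pi)}e^{-2\pi ihu}Y_a(u)\,du\right|^2-\log\rho_a\right\}.$$

The optimal taper has constant modulus and a logarithmic chirp in its phase. For comparison, take $p=1$ and $\sigma=1$. The untapered periodogram at the partition point is exponential with mean proportional to $(\rho+1)/2$, and the corresponding derivative in $h$ is $\rho-1$. This ordinate has information $4(\rho-1)^2/(\rho+1)^2$, which never exceeds $4$. The chirped ordinate has the full information $(\log\rho)^2$. At $\rho=100$, the two values are $3.8$ and $21.2$.

## 4 Concluding remarks

We have obtained the exact accuracy with which frequency bands can be estimated, from one subject or many, together with procedures that attain it and report valid uncertainty. The results have limitations. The dimension is fixed and the jumps are bounded away from zero. The tuning sequences and the exponent $1/11$ were chosen to keep the proofs short, and we report no simulations or data analysis. The set $\mathcal C_k'$ has the optimal order of length, but we do not claim the optimal constant for it. Finally, causal factors of a discontinuous spectrum have unbounded phase near the jump and fall outside Assumption 1.

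## Appendix A. Proofs

Positive constants $c,C$ depend only on $p,q,L,c_0$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. We write $\theta_k=T\omega_k$, and $|x|_T$ for the distance from $x$ to $T\mathbb Z$. We use three published results. The first two extend to infinite sums by truncation.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). A centered quadratic form in the innovations, with matrix $M$, exceeds $t$ in modulus with probability at most $2\exp\{-c\min(t^2/\|M\|_2^2,\,t/\|M\|)\}$.
- **Yurinskii's coupling** (Pollard, 2002, Chapter 10). Let $\xi_s\in\mathbb R^r$ be independent and centered, let $\delta>0$, and put $\beta=r\delta^{-3}\sum_s\mathbb E|\xi_s|^3$. Then $\sum_s\xi_s$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most $C\beta(1+|\log\beta|/r)$.
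- **Van Trees** (Gill and Levit, 1995). In a smooth family with Fisher information at most $\mathcal I$ on $[-a,a]$, every estimator has maximal quadratic risk at least $(\mathcal I+\pi^2/a^2)^{-1}$ on that interval.

### A.1 The Fourier transform of the data

**Lemma A.1.** *Under Assumption 1, the following hold for large $T$.*

*(a) The linear map from the innovations to the data has norm at most $C$. Also,*

$$\|\mathbb E\,d(x)d(y)^*\|\le C\log(2+|x-y|_T)/(1+|x-y|_T).$$

*(b) If $1\le k\le K$ and $x,y$ are within $\sqrt T/2$ of $\theta_k$, then $\|\mathbb E\,d(x)d(y)^*-\gamma_{\theta_k}(x,y)\|\le CT^{-1/2}\log T$.*

*(c) If $|x-y|\le\sqrt T/2$ and $x,y$ lie in the same interval $(\theta_{k-1},\theta_k)$, at distance at least $s$ from its ends, then*

$$\Big\|\mathbb E\,d(x)d(y)^*-\int_0^1f(u,x/T)\,e_{y-x}(u)\,du\Big\|\le \frac C{1+s}+CT^{-1/2}\log T.$$

*(d) Fix real numbers $\tau_k$. The variables $d(x)$, with $x\in\tau_k+\mathbb Z$, $|x-\theta_k|\le16b$ and $1\le k\le K$, can be coupled with the coefficients $\mathcal FY_k(x)$ of independent limit observations with shifts $\theta_k$. The Euclidean error is at most $CT^{-1/10}$ outside an event of probability at most $T^{-1/5+o(1)}$.*

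*Proof.* Write $A(t/T,\cdot)$ as its initial value plus its increments in $t$. Each term acts as a Fourier multiplier followed by a truncation in time, and the supremum norms of the terms sum to at most $C$. This proves the first claim of (a). Next,

$$\mathbb E\,d(x)d(y)^*=\int_{-T/2}^{T/2}F(x,\xi)F(y,\xi)^*d\xi,\qquad F(x,\xi)=\frac1T\sum_tA(t/T,\xi/T)e^{2\pi i(\xi-x)t/T}.$$

Summation by parts gives

$$\|F(x,\xi)\|\le \frac{C}{1+|\xi-x|_T},\qquad\|G_\pm(\eta)\|\le \frac{C}{1+|\eta|}.\tag{8}$$

Integrating the first bound proves the rest of (a).

For (b), consider $0<\pm(\xi-\theta_k)\le\sqrt T$. The Lipschitz condition and the Riemann sum bound for functions of bounded variation give $\|F(x,\xi)-G_\pm(\xi-x)\|\le CT^{-1/2}$, and likewise for $y$. By (8), this range contributes an error of at most $CT^{-1/2}\log T$. The remaining range contributes at most $CT^{-1/2}$ to each of the two integrals being compared.

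For (c), argue in the same way on the part of the band within $\sqrt T$ of $x$, with $A(\cdot,x/T)$ in place of $B_\pm$. The complement contributes at most $C/(1+s)+CT^{-1/2}$. Plancherel's identity evaluates the integral over $\mathbb R$.

For (d), the vector has dimension $T^{o(1)}$. The coefficient of $\varepsilon_s$ in $d(x)$ is $T^{-1/2}\int F(x,\xi)e^{-2\pi i\xi s/T}d\xi$, which is $O(T^{-1/2}\log T)$. The squares of these coefficients have a bounded sum, so the sum of third moments is at most $T^{-1/2+o(1)}$. Apply Yurinskii's coupling with $\delta=T^{-1/10}$.

Since $\mathbb E\,d(x)d(y)^\top=\mathbb E\,d(x)d(-y)^*$, parts (a) and (b) show that the real covariance matrix is within $T^{-1/2+o(1)}$ of the target. The square roots of the two matrices then differ by at most $T^{-1/4+o(1)}$. Applying both roots to one standard normal vector completes the coupling. ∎

**Lemma A.2.** *Under Assumptions 1–2, with probability $1-O(T^{-20})$, we have $\hat K=K$ and $|j_k-\theta_k|\le3b$. On the same event, Step 2 gives $\|\hat f_\pm-f_\pm\|_{L^2}\le CT^{-1/8}\log T$ for every integer center within $3b$ of $\theta_k$.*

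*Proof.* Let $b'\in\{b,\lfloor\sqrt T\rfloor\}$. The real and imaginary parts of an entry of $\hat c_r^\pm(j;b')$ are quadratic forms with $\|M\|_2\le C/\sqrt{b'}$ and $\|M\|\le C/b'$. By Hanson–Wright and a union bound, all of them are within $m/\sqrt{b'}$ of their means, with the stated probability.

If $j$ is farther than $3b$ from every partition point, Lemma A.1(c) bounds the statistic in Step 1 by $Cm^{-1/2}$. So $j$ is not flagged.

The Fourier coefficients of $f_\pm$ are $O(1/|r|)$. By Assumption 2, some coefficient of $f_--f_+$ with $|r|\le C$ therefore has norm at least $c$. By Lemma A.1(c), the multiple of $b$ nearest to $\theta_k$ is flagged. This proves the first two claims.

In Step 2, each coefficient has error at most $CT^{-1/4}\log T$, again by Lemma A.1(c). There are $O(T^{1/4})$ coefficients, and the truncation error in $L^2$ is $O(T^{-1/8})$. ∎

### A.2 Likelihoods and posteriors in the limit experiment

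Let $\Gamma$ and $\Gamma+V$ be covariance operators that are bounded above and below, with $V$ of trace class. Put $M=\Gamma^{-1/2}V\Gamma^{-1/2}$. Diagonalizing $M$ shows that the two Gaussian laws are equivalent, with log likelihood ratio

$$\langle\zeta,M(1+M)^{-1}\zeta\rangle-\log\det(1+M).\tag{9}$$

Here $\zeta=\Gamma^{-1/2}Y$ is standard noise under $\Gamma$. On a real Hilbert space, (9) is multiplied by $1/2$. Differentiating gives

$$\ell'(h)=\langle Y,Q_hY\rangle-\operatorname{tr}(Q_h\Gamma_h),\qquad Q_h=\Gamma_h^{-1}(\partial_h\Gamma_h)\Gamma_h^{-1}.\tag{10}$$

By (4), $Q_h=U_h\Gamma_0^{-1}D\Gamma_0^{-1}U_h^*$. This proves (7).

**Lemma A.3.** *Suppose that $\Gamma^{(l)}\to\Gamma$ strongly, that $c\le\Gamma^{(l)}\le C$, that $V^{(l)}\to V$ in trace norm, and that $\Gamma+V\ge c$. When they are constructed from the same $\zeta$, the likelihood ratios converge in $L^1$.*

*Proof.* The inverse square roots converge strongly. Multiplication on either side by a bounded, strongly convergent sequence of self-adjoint operators preserves convergence in trace norm. Hence $M^{(l)}\to M$ in trace norm. Since $\mathbb E|\langle\zeta,Q\zeta\rangle|\le\|Q\|_1$, the expressions (9) converge in probability. Their exponentials have mean one, so Scheffé's lemma applies. ∎

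Let $\mathcal B$ be the set of pairs $B$ that are bounded by $L$, have variation at most $L$, and satisfy Assumptions 2–3. By Helly's theorem, $\mathcal B$ is sequentially compact under pointwise convergence. Along a convergent sequence, $\Gamma_h$ converges strongly and $D$ converges in trace norm. Also $D\ne0$ on $\mathcal B$, because $D(u,u)=f_-(u)-f_+(u)$ and the $B_\pm$ are continuous outside a countable set. It follows that $c\le\mathcal I(B)\le C$.

Take $n\ge1$ independent limit observations $Y_i$, with pairs $B_i\in\mathcal B$ and true shift $0$. Let $J$ be an interval. Let $\Pi$ be either the identity or the projection onto the span of the $e_xv$, with $x\in J\cap(\tau+\mathbb Z)$ and $v\in\mathbb C^p$. As $J\uparrow\mathbb R$, we have $\Pi\to1$ strongly, uniformly in $\tau$.

Let $\Lambda(s)$ be the log likelihood ratio of $(\Pi Y_i)_{i\le n}$ at $h=s/\sqrt n$. Let $\pi^J$ be the density proportional to $e^\Lambda$ on $\sqrt nJ$, and write $\pi$ for the case $J=\mathbb R$.

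**Lemma A.4.** *The following hold uniformly in $n$, $\tau$ and the $B_i$.*

*(a) If $J\supset[-C,C]$, then $\mathbb E\,\pi^J([a,a+1])\le Ce^{-c|a|}$ for every integer $a$.*

*(b) As $J\uparrow\mathbb R$, $\mathbb E\int(1+s^2)|\pi^J-\pi|\,ds\to0$.*

*(c) The variable $\int_{-\infty}^0\pi$ is uniform on $(0,1)$. Also, $\mathcal R$ is finite and continuous on $\mathcal B$.*

*(d) Put $\bar{\mathcal I}=\mathcal I_n/n$ and $Z=\Lambda'(0)$, with $\Pi=1$. As $n\to\infty$, $\mathbb E\int(1+s^2)|\pi-\phi|\,ds\to0$, where $\phi$ is the $N(Z/\bar{\mathcal I},1/\bar{\mathcal I})$ density.*

*Proof.* **Separation.** We first show that, for $J\supset[-C,C]$ and $h\in J$,

$$\|\Pi(\Gamma_h-\Gamma_0)\Pi\|_2^2\ge c\min(h^2,|h|).\tag{11}$$

If this fails, there are sequences $B^{(l)}\to B$, $J_l\uparrow\mathbb R$ and $h_l\in J_l$ along which the left side of (11), divided by $\min(h_l^2,|h_l|)$, tends to zero.

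Suppose that $h_l\to h\in\mathbb R$. By (4), the operator in (11), divided by $h_l$, converges in trace norm to the operator with kernel $D(u,v)\int_0^1e_{th}(u-v)\,dt$. This operator is nonzero, a contradiction.

Suppose instead that $|h_l|\to\infty$. Choose a trigonometric polynomial $\psi$, of degree $r$, with $\langle\psi,(f_--f_+)\psi\rangle\ne0$. For any pair $B$,

$$\langle U_\xi\psi,(\Gamma_h-\Gamma_0)U_\xi\psi\rangle=\int_{-\xi}^{h-\xi}\big\{|\mathcal F(B_-^*\psi)|^2-|\mathcal F(B_+^*\psi)|^2\big\}.$$

Along the sequence the integrand converges in $L^1(\mathbb R)$, and the integral of its limit over $\mathbb R$ is $\langle\psi,(f_--f_+)\psi\rangle$. So the expression is bounded away from zero when $\xi$ lies between $0$ and $h_l$, farther than some fixed distance from both. Taking such $\xi$ in $\tau+(2r+1)\mathbb Z$ gives a number proportional to $|h_l|$ of orthogonal vectors in the range of $\Pi$. This is again a contradiction, and (11) follows.

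**Part (a).** We use the Hellinger method of Ibragimov and Has'minskii (1981). The affinity of two laws as in (9) is $\prod_j\sqrt{1+\lambda_j}/(1+\lambda_j/2)$, where the $\lambda_j$ are the eigenvalues of $M$. Here $1+\lambda_j\in[c,C]$, so the affinity is at most $\exp(-c\|M\|_2^2)$. With $\varrho(s)=\min(|s|,\sqrt n)$, (11) gives

$$\mathbb E\,e^{\Lambda(s)/2}\le e^{-c|s|\varrho(s)}.$$

Formula (10) remains valid for $\Pi Y_i$ if $Q_h$ is computed from $\Pi\Gamma_h\Pi+1-\Pi$. Call the resulting operator $Q^\Pi_{i,h}$. Its trace norm is at most $C$. With $h=s/\sqrt n$,

$$\Lambda'(s)=\frac1{\sqrt n}\sum_i\big\{\langle Y_i,Q^\Pi_{i,h}Y_i\rangle-\operatorname{tr}(Q^\Pi_{i,h}\Gamma_{i,0})\big\}+\frac1{\sqrt n}\sum_i\operatorname{tr}\{Q^\Pi_{i,h}(\Gamma_{i,0}-\Gamma_{i,h})\}.\tag{12}$$

The first term is a centered Gaussian quadratic form with bounded Hilbert–Schmidt norm, so it has a bounded exponential moment of some fixed order. The second term is at most $C\varrho(s)$ in modulus, because $\|\Gamma_h-\Gamma_0\|\le C\min(|h|,1)$.

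Let $V_a$ be the integral of $|\Lambda'|$ over $[a,a+1]\cap\sqrt nJ$, and let $a'$ be the endpoint of $[a,a+1]$ nearer to zero. Jensen's inequality gives $\mathbb Ee^{4\epsilon V_a}\le Ce^{C\varrho(a')}$ for some fixed $\epsilon\in(0,1/4)$. Since $\int_0^1e^\Lambda\ge e^{-V_0}$,

$$\pi^J([a,a+1])\le\min\{1,e^{\Lambda(a')+V_a+V_0}\}\le e^{\epsilon\{\Lambda(a')+V_a+V_0\}}.$$

By Hölder's inequality, the expectation is at most $C\exp\{-(c|a'|-C)\varrho(a')\}\le Ce^{-c|a|}$. The same calculation bounds $\mathbb E(\int_a^{a+1}e^\Lambda)^\epsilon$, so $\int e^\Lambda$ is finite almost surely.

**A merging principle.** Consider two sequences of such processes on a common probability space, with intervals increasing to $\mathbb R$. Suppose that $\Lambda_1(s)-\Lambda_2(s)\to0$ in probability for every $s$. By (12), $\mathbb E\int_{-R}^R\Lambda'^2$ is bounded for each $R$, so the convergence is uniform on compact sets. The two densities, conditioned on $[-R,R]$, therefore merge in total variation. Part (a) controls the tails, and hence $\mathbb E\int(1+s^2)|\pi_1-\pi_2|\,ds\to0$. In particular, the difference of the two means tends to zero in $L^2$.

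**Part (b).** By compactness of $\mathcal B$, the supremum $\epsilon_J$ of $\|Q_h^\Pi-Q_h\|_1$ over $B$, $\tau$ and $|h|\le R$ tends to zero. Apply (12) with $Q^\Pi_h-Q_h$ in place of $Q^\Pi_h$. The two derivatives differ by at most $C\epsilon_J(1+|s|)$ in $L^2$ for $|s|\le R$. The merging principle gives (b).

**Part (c).** Put the uniform prior on $[-H,H]$ and observe the $Y_i$ completely. Under the joint law, the posterior distribution function evaluated at the true parameter is uniform. Given that the parameter is $tH$, (4) shows that this variable has the law of $\int_{-\infty}^0\pi^J$, with $J=[-H-tH,H-tH]$. Let $H\to\infty$ and apply (b) for each $t\in(-1,1)$. This proves the first claim. Finiteness of $\mathcal R$ follows from (a). Continuity follows from Lemma A.3 and the merging principle.

**Part (d).** The maps $h\mapsto Q_h$ and $h\mapsto U_hDU_h^*$ are Lipschitz in trace norm. So the first term of (12) is $Z+O_{L^2}(|s|/\sqrt n)$, and the second is $-s\bar{\mathcal I}+O(s^2/\sqrt n)$. Thus $\Lambda(s)-(sZ-s^2\bar{\mathcal I}/2)\to0$ in probability. The density $\phi$ also satisfies the bound in (a), because $Z$ has a bounded exponential moment. The merging argument now applies. ∎

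### A.3 Proofs of the main results

**Proof of Proposition 2.1.** For $v\in\mathbb C^{pT}$, put $\mathsf Av(\omega)=\sum_tA(t/T,\omega)^*v_te^{-2\pi i\omega t}$. Then $v^*\Sigma_Tv=\|\mathsf Av\|_{L^2}^2$.

Choose a smooth $g$ with $\int g^2=1$. Take its support so short that $A$ has variation at most $\sqrt\mu/2$ over every translate of it. This is possible because a continuous function of bounded variation has a continuous variation function. Put $(g_sv)_t=g(t/T-s)v_t$. Freezing time on the support, and treating the increments as in Lemma A.1(a), gives $\|\mathsf Ag_sv\|\ge\sqrt\mu\,|g_sv|/2$. Square this, integrate over $s$, and apply Plancherel's identity. With $\hat g$ the Fourier transform of $g$ and $(U_\xi v)_t=e_\xi(t/T)v_t$, we get

$$\int|\hat g(\xi)|^2\,\|\mathsf AU_\xi v\|^2d\xi\ge\mu|v|^2/4.\tag{13}$$

Suppose that unit vectors $v=v^{(T)}$ satisfy $\|\mathsf Av\|\to0$ along a subsequence. We show that $\|\mathsf AU_\xi v\|\to0$ for every $\xi$, which contradicts (13) by dominated convergence.

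The difference $\mathsf AU_\xi v(\omega+\xi/T)-\mathsf Av(\omega)$ is $O(T^{-1/2})$, except within $|\xi|/T$ of one of the points $\nu=\pm\omega_k$, $0\le k\le K+1$. Fix such a $\nu$, and let $B_\pm$ be the one-sided limits of $A$ there. Pass to a subsequence along which the step functions $\sqrt T\,v_{\lceil uT\rceil}e^{-2\pi i\nu\lceil uT\rceil}$ converge weakly to some $\psi\in\mathcal H$. Then

$$T^{-1/2}\mathsf Av(\nu+\eta/T)\to\mathcal F(B_\pm^*\psi)(\eta)\qquad\text{boundedly, for }\pm\eta>0.$$

Since $\|\mathsf Av\|\to0$, the entire function $\mathcal F(B_-^*\psi)$ vanishes on a half-line. Hence $B_-^*\psi=0$, and so $\psi=0$. The weak limit for $U_\xi v$ is $U_\xi\psi=0$. The exceptional intervals therefore contribute $o(1)$ to $\|\mathsf AU_\xi v\|^2$, and (5) follows.

For the last claim, apply Lemma A.1(b) to finitely many $x,y\in\theta_k+\mathbb Z$ and let $T\to\infty$. This gives $\Gamma_0\ge\liminf\lambda_{\min}(\Sigma_T)$. ∎

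**Proof of Theorem 2.2.** It suffices to argue along subsequences on which $\theta_k-\lfloor\theta_k\rfloor\to\tau_k$ for all $k$.

The variables $\sqrt2d(j)$, $0<j<T/2$, together with the real variables $d(0)$ and, for even $T$, $d(T/2)$, are an orthogonal transformation of the data. We place them in the real Hilbert space $\bigoplus_{k=1}^K\ell^2(\mathbb Z;\mathbb C^p)$. Index $j$ goes to position $j-\lfloor\theta_k\rfloor$ of the summand whose $\theta_k$ is nearest to $j$. Unused real coordinates are filled with independent standard normals, which does not change any likelihood ratio. Let $\mathsf S_T(h)$ be the resulting covariance operator.

By Lemma A.1(a) and (b), the entries of $\mathsf S_T(0)$ converge to those of $\bigoplus_k\Gamma_{\tau_k}$, where each summand uses its own pair $B$. By Lemma A.1(a), each fixed column has uniformly small $\ell^2$ tails, and the operators are uniformly bounded. So the convergence is strong. By (5), the operators are also uniformly bounded below.

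Let $v\in\mathbb R^{pT}$ have coordinates $z=(z_j)$ in this space. The derivative of $\operatorname{Var}_{T,h}(v^\top X)$ with respect to $h_k$ is $|M_-z|^2-|M_+z|^2$, where

$$M_-z=\sqrt{2/T}\sum_tA_k(t/T,\xi/T)^*v_te^{-2\pi i\xi t/T},\qquad\xi=\theta_k+h_k,$$

and $M_+$ is defined with $A_{k+1}$. Let $F$ be as in Lemma A.1, computed from $A_k$ or $A_{k+1}$ respectively. Then

$$M_\pm z=\sum_{0<j<T/2}\{F(j,\xi)^*z_j+F(-j,\xi)^*\bar z_j\},$$

apart from the terms $j=0,T/2$, whose coefficients are $O(1/T)$. The coefficient of $z_{\lfloor\theta_k\rfloor+l}$ converges to $G_\pm(\tau_k+h_k-l)^*$. By (8), the tails are uniformly small in $\ell^2$, and the coefficients of the $\bar z_j$ tend to zero in $\ell^2$. Hence $M_\pm$ converges in Hilbert–Schmidt norm. It follows that

$$\partial_{h_k}\mathsf S_T(h)\to U_{\tau_k+h_k}DU_{\tau_k+h_k}^*\quad\text{in trace norm, locally uniformly in }h,\tag{14}$$

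where the limit acts on the $k$th summand. Integrating (14) and applying Lemma A.3 shows that the likelihood ratios converge in $L^1$ on a common probability space. By (4), the shifts $\tau_k$ do not affect the law of the limit. This proves (a).

For (b), vary only $h_k$, and write it as $h$. The maximal risk is at least the Bayes risk for the uniform prior on $[-H,H]$, namely

$$\mathbb E_{T,0}\min_{|a|\le H}\frac1{2H}\int_{-H}^H(a-h)^2\frac{dP_{T,h}}{dP_{T,0}}\,dh.$$

By the $L^1$ convergence, this tends to the corresponding Bayes risk in the limit experiment. By (4), that risk is the average over $t\in(-1,1)$ of $\mathbb E(\int s\,\pi^J)^2$, with $n=1$, $\Pi=1$ and $J=[-H-tH,H-tH]$. Lemma A.4(b) and Fatou's lemma show that its lower limit as $H\to\infty$ is at least $\mathcal R(B)$. ∎

**Proof of Theorems 2.3 and 2.4.** We treat all $1\le n\le T^{1/11}$ together. Couple each subject with limit observations by Lemma A.1(d), taking $\tau_k=0$. Let $\Omega_1$ be the event that Lemma A.2 holds for every subject. Let $\Omega_2$ be the event that all couplings succeed and that all the Gaussian coefficients involved have modulus at most $\log T$. Then

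$$P(\Omega_1^c)=O(T^{-19}),\qquad P(\Omega_2^c)\le nT^{-1/5+o(1)}.$$

On $\Omega_1$, Assumption 4 gives $\|\hat B_\pm-B_\pm\|_{L^2}\le T^{-1/8+o(1)}$. By (6), the Cauchy–Schwarz inequality and Plancherel's identity, each block of $\hat{\boldsymbol\Gamma}_\theta$ has an error of the same order, uniformly in $\theta$. The true matrix is a compression of $\Gamma_\theta$. It has dimension $T^{o(1)}$ and eigenvalues in $[c_0,C]$.

On $\Omega_1\cap\Omega_2$, therefore, the sum of the functions $\hat\ell$ differs from the exact log likelihood of the coupled Gaussian coefficients in $J_k$ by at most $nT^{-1/10+o(1)}\to0$, uniformly in $\theta$. Change variables to $s=\sqrt n(\theta-\theta_k)$. The density in Step 4 then equals $\{1+o(1)\}\pi^J$ uniformly in $s$, where $J=J_k-\theta_k$.

The interval $J$ is random. On $\Omega_1$, however, it is one of at most seven deterministic intervals, each containing $[-b,b]$. This is Le Cam's discretization device. By Lemma A.4(b), all seven densities merge with the same density $\pi$.

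The exceptional events do not affect the risk. On $\Omega_1\setminus\Omega_2$, the squared error in the variable $s$ is at most $49b^2n$, and $b^2n^2T^{-1/5+o(1)}\to0$. On $\Omega_1^c$ it is at most $nT^2$. The squared mean of $\pi$ is uniformly integrable by Lemma A.4(a). Consequently,

$$\mathbb E\Big\{\sqrt n\,T(\hat\omega_k-\omega_k)-\int s\,\pi(s)\,ds\Big\}^2\to0\tag{15}$$

uniformly, and the densities $\pi$ for different $k$ are independent.

The distribution function in Step 4, evaluated at $\theta_k$, equals $\int_{-\infty}^0\pi+o_P(1)$. Lemma A.4(c) gives the coverage, and Lemma A.4(a) gives $|\mathcal C_k|=O_P(1/(T\sqrt n))$.

For $n=1$, (15) gives the risk and the limit law in Theorem 2.3. For bounded $h$ and large $T$, the models $P_{T,h}$ satisfy the assumptions with $c_0/2$, and their pairs converge uniformly to $B$. Since $\mathcal R$ is continuous, the lower bound of Theorem 2.2 is attained.

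For $n\to\infty$, (15) and Lemma A.4(d) show that $\sqrt n\,T(\hat\omega_k-\omega_k)-Z/\bar{\mathcal I}\to0$ in $L^2$. The variable $Z$ has variance $\bar{\mathcal I}$. It is $n^{-1/2}$ times a sum of independent centered variables with bounded third moments. Lyapunov's theorem gives the normal limit.

It remains to prove the lower bound in Theorem 2.4. The estimates in the proof of Theorem 2.2 are uniform. They therefore apply to any sequence of subjects, along a subsequence on which $K$ is constant and the pairs $B$ converge. By (14), the Fisher information of a subject for $h_k$,

$$\tfrac12\operatorname{tr}\{(\mathsf S_T^{-1}\partial_{h_k}\mathsf S_T)^2\},$$

equals $\mathcal I(B_i)+o(1)$, uniformly in $i$ and $|h_k|\le H/\sqrt n$. The factor $1/2$ cancels because a real trace is twice the complex trace. The van Trees inequality bounds the maximal risk below by $\{\mathcal I_n+o(n)+\pi^2n/H^2\}^{-1}$. Since $\mathcal I_n\ge cn$, the claim follows. ∎

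**Proof of Proposition 2.5.** The second block of $A^\nu$ contributes

$$2\operatorname{Re}\int_{\omega_1+\nu/T}^{\omega_2+\nu/T}\sigma(t/T)\sigma(s/T)^\top e^{2\pi i(\omega-\nu/T)(t-s)}d\omega$$

to $\operatorname{Cov}(X_{t,T},X_{s,T})$. This does not depend on $\nu$. The variation of $A^\nu$ in time is at most a constant times $1+|\nu|$, so Assumptions 1–3 hold for both $\nu=0$ and $\nu=cL$. A valid confidence set must contain both $\omega_1$ and $\omega_1+cL/T$ with probability at least $1-2\alpha$. ∎

**Proof of Theorem 2.6.** Put $\Delta=f_--f_+$, which is real by Assumption 5.

*The folded covariance.* For real $\psi$,

$$|\mathcal F(B_-^*\psi)(\xi)|^2-|\mathcal F(B_+^*\psi)(\xi)|^2=\iint\psi(u)^\top D(u,v)\psi(v)\,e_\xi(u-v)\,du\,dv.$$

This expression is real and $D$ is real, so it is even in $\xi$. By (3) and Plancherel's identity,

$$\langle\psi,\Gamma_s\psi\rangle=\langle\psi,\bar f\psi\rangle+\tfrac12\langle\psi,(\Gamma_s-\Gamma_{-s})\psi\rangle.$$

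The operator $\Gamma_s-\Gamma_{-s}$ has a real kernel. Write $s=\theta_k-\theta$. By Lemma A.1(a) and (b), uniformly in $|s|\le7b$, the covariance of $z_\theta$ is within $T^{-1/2+o(1)}$ of

$$\Pi_N\{\bar f+(\Gamma_s-\Gamma_{-s})/2\}\Pi_N.\tag{16}$$

Let $Q=\Pi_N(\mathcal W\Delta+\Delta\mathcal W)\Pi_N/2$. Then $\|Q\|_2\le C$, since $\sum_jw_j^2\le C$. On the event of Lemma A.2, the estimates of $Q$ and of $\Pi_N\bar f\Pi_N$ have errors at most $T^{-1/8+o(1)}$.

*Coverage.* Let $H$ be the distribution function of $\langle z,Qz\rangle$, where $z$ is real Gaussian with covariance $\Pi_N\bar f\Pi_N$. Assumption 2 gives $\operatorname{tr}(Q\Delta)=\operatorname{tr}(\mathcal W\Delta\Pi_N\Delta)\ge c$, so $\|Q\|\ge c/N$. Since $\bar f\ge c_0$, the form is a weighted sum of independent $\chi_1^2$ variables, and one weight has modulus at least $c/N$. Hence $H$ gives mass at most $C\sqrt{N\epsilon}$ to any interval of length $\epsilon$.

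Apply Lemma A.1(d) with $\tau_k=\theta_k$, and (16) with $s=0$. With probability tending to one, $S(\theta_k)$ is within $T^{-1/20}$ of a variable with law $H$. By comparing square roots of the covariances, the same is true, conditionally on the data, of the resampled statistic in Step 4′. The bound on $H$ then gives $\sup|\hat H-H|\to0$ in probability, and $\hat H(S(\theta_k))$ is asymptotically uniform. Since $\theta_k\in J_k$ with probability tending to one, the coverage statement follows.

*Length.* Put $S_0(\theta)=\langle z_\theta,Qz_\theta\rangle-\operatorname{tr}(Q\bar f)$. The functions $d$ and $d'$ have bounded second moments. The Sobolev inequality on unit intervals therefore gives $\sup_{|s|\le7b}\|z_\theta\|^2=O_P(T^{o(1)})$. It follows that $S-\operatorname{tr}(Q\bar f)-S_0\to0$ in probability, uniformly on this range. The law $H$ has mean $\operatorname{tr}(Q\bar f)$ and bounded variance. So, with probability tending to one, every accepted $\theta$ satisfies $|S_0(\theta)|\le C_\alpha$, for a constant that also depends on $\alpha$.

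We next compute the mean of $S_0$. Let $v_a$ be the coordinate vectors of $\mathbb C^p$. By (16),

$$\mathbb ES_0(\theta)=\tfrac12\operatorname{Re}\sum_{j,a}w_j\langle\Pi_N\Delta e_jv_a,(\Gamma_s-\Gamma_{-s})e_jv_a\rangle+o(1).$$

Deleting $\Pi_N$ changes the sum by at most $CN^{-1/2}\sum_jw_j=O(N^{-1/4})$. By (4), the sum over $a$ then equals $\int_{-s}^s\kappa(\xi-j)\,d\xi$, where

$$\kappa=\operatorname{tr}\{\mathcal F(B_-^*\Delta)^*\mathcal F(B_-^*)-\mathcal F(B_+^*\Delta)^*\mathcal F(B_+^*)\}.$$

Bounded variation gives $|\kappa(\eta)|\le C/(1+\eta^2)$. Plancherel's identity gives $\int\kappa=\int_0^1\|\Delta\|_F^2\ge c_0$. Therefore

$$|\mathbb ES_0(\theta)|\ge\frac{c_0}2\sum_{|j|\le|s|}w_j-C\sum_j\frac{w_j}{1+\big||j|-|s|\big|}-o(1)\ge c|s|^{1/4}-C .$$

The map from the data to $z_\theta$, and its derivative in $\theta$, have norm at most $C$. Hence the centered versions of $S_0(\theta)$ and $S_0'(\theta)$ are quadratic forms in the innovations with bounded Hilbert–Schmidt norm. By Hanson–Wright and the Sobolev inequality, the supremum of $|S_0-\mathbb ES_0|$ over any unit interval has a bounded eighth moment.

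For large $R$, Markov's inequality now shows that some $\theta$ with $R\le|s|\le7b$ satisfies $|S_0(\theta)|\le C_\alpha$ with probability at most $C\sum_{a\ge R-1}a^{-2}\le C/R$. On the event of Lemma A.2, every $\theta\in J_k$ has $|s|\le7b$. This completes the proof. ∎

**Proof of Theorem 3.1.** The coordinates $Y_a$ are independent. The covariance of $Y_a$ at $h=0$ is the compression to $[0,1]$ of $\rho_aP_-+P_+$, where $P_\pm$ project onto positive and negative frequencies. It suffices to treat one coordinate, with ratio $\rho\ne1$. Its kernel $D$ is the constant $\rho-1$. By (10), with $W=\Gamma_0^{-1}1$,

$$\ell'(h)=(\rho-1)\,|\mathcal F(\overline WY)(h)|^2-(\rho-1)\int_0^1W,\qquad\mathcal I=\Big\{(\rho-1)\int_0^1W\Big\}^2.$$

We find $W$ by the classical method for singular integral equations (Muskhelishvili, 1953). For $z\notin[0,1]$, put

$$g(z)=\exp\Big\{\frac{\log\rho}{2\pi i}\int_0^1\frac{dv}{v-z}\Big\},\qquad\varphi(z)=\frac{g(z)-1}{\rho-1}.$$

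The function $\varphi$ is analytic, bounded, and $O(1/|z|)$ at infinity. So it belongs to the Hardy space $H^2$ of each half-plane. Let $\varphi_\pm$ be its boundary values from above and below. Their difference $w=\varphi_+-\varphi_-$ is supported on $[0,1]$, and $P_\pm w=\pm\varphi_\pm$.

On $(0,1)$, the boundary values of $g$ are $g_\pm(u)=\rho^{\pm1/2}\{u/(1-u)\}^{i\log\rho/(2\pi)}$. Hence $\Gamma_0w=\varphi_+-\rho\varphi_-=1$ there, and

$$W(u)=w(u)=\rho^{-1/2}\{u/(1-u)\}^{i\log\rho/(2\pi)}.$$

Finally, $\varphi(z)=(2\pi i)^{-1}\int_0^1W(v)(v-z)^{-1}dv$. Comparing the coefficients of $1/z$ at infinity gives $(\rho-1)\int_0^1W=\log\rho$. Substituting and summing over $a$ proves the theorem. ∎
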